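# Invariance of autoMALA by exchanging two positions

Claude

*Autonomous unpublished manuscript*

## Abstract

The autoMALA sampler of Biron-Lattes et al. (2024) chooses the step size of a Langevin proposal from the current state. Its main guarantee is that the target distribution remains invariant. Existing proofs reduce this to a general theorem on involutive Metropolis kernels, either by analyzing the discontinuities of the step size selector or by enlarging the state space. We give a direct proof. When a leapfrog step is described by its two endpoints, the net probability it carries into a set is the integral of an antisymmetric function, and is therefore zero. The only tools are an affine substitution and Fubini's theorem, and neither regularity assumption of the original theorem is needed. The same substitution shows that the step size search terminates almost surely without a tail condition.

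## 1 INTRODUCTION

The Metropolis-adjusted Langevin algorithm (MALA; Rossky et al., 1978) samples from a density $\pi$ by proposing a Gaussian move along the gradient of $\log\pi$ and then accepting or rejecting it. With a fixed step size, it is correct for an elementary reason: the density of accepted moves from $x$ to $y$ is symmetric in $x$ and $y$.

One step size may not suit every region of the target. Biron-Lattes et al. (2024) therefore introduced *autoMALA*, which doubles or halves the step size at every iteration. A proposal is discarded unless the same search, started from the proposal, returns the same step size. Their main result (Theorem 3.4 there) is that this kernel preserves the target. The apparent obstacle to a proof is that the proposal is a nonlinear and discontinuous function of the state.

In this note we show that the elementary reason still applies. We sort the moves by step size and replace the momentum by the position to which it leads. The proposal then just exchanges two variables, and the reversibility check is symmetric in them. The whole argument consists of identities (3) and (4) below and the two-step proof of Theorem 3.3. The theorems are proved in the supplement.

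**Related work.** The original proof applies Theorem 2 of Tierney (1998) to the adaptive proposal. This requires showing that the proposal is an involution, and constructing an open set of full probability on which it is differentiable with unit Jacobian.

The simplest earlier proof we know is that of Liu et al. (2025, Proposition 4.2). They make the step size a state variable and apply Tierney's theorem on the enlarged space. Bou-Rabee et al. (2024) developed the same construction under the name Gibbs self-tuning. Both belong to the theory of involutive samplers (Andrieu et al., 2020; Neklyudov et al., 2020). Tran et al. (2026) use this construction for Hamiltonian samplers with a reversibility check. As we do, they partition the states by the selector's output and allow a failed search to count as a rejection. Section 4 compares these proofs with ours.

Our ingredients are classical. The symmetric minimum goes back to Hastings (1970), and balancing each type of move separately appears in Green (1995). Describing a leapfrog step by its endpoints underlies the equivalence between MALA and one-step Hamiltonian Monte Carlo (Neal, 2011). In numerical mechanics it is known as the discrete Legendre transform (Marsden and West, 2001). Our contribution is to combine these into a proof that needs none of the involutive theory.

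## 2 BACKGROUND

Throughout, measurable means Borel. Fix a probability density $\pi:\mathbb R^d\to[0,\infty)$, a symmetric positive definite matrix $M$, and a measurable drift $g:\mathbb R^d\to\mathbb R^d$. MALA and autoMALA take $g=\nabla\log\pi$, which we set to zero where $\pi$ vanishes.

The leapfrog step of size $\epsilon>0$, followed by a momentum flip, is the map $L_\epsilon(x,p)=(x',p')$ given by

$$
p_{1/2}=p+\frac{\epsilon}{2}g(x),\qquad
x'=x+\epsilon M^{-1}p_{1/2},\qquad
p'=-p_{1/2}-\frac{\epsilon}{2}g(x').
\tag{1}
$$

For positions $x,y\in\mathbb R^d$, define the state *at $x$ and aimed at $y$*:

$$
z_\epsilon(x,y):=\Big(x,\ \frac{M(y-x)}{\epsilon}-\frac{\epsilon}{2}g(x)\Big).
\tag{2}
$$

Started from this state, (1) gives $p_{1/2}=M(y-x)/\epsilon$, then $x'=y$, and then $p'=M(x-y)/\epsilon-\frac\epsilon2 g(y)$. That is,

$$
L_\epsilon\big(z_\epsilon(x,y)\big)=z_\epsilon(y,x).
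\tag{3}
$$

For fixed $x$, the momentum in (2) is an affine function of $y$ with linear part $M/\epsilon$. Hence, for every nonnegative measurable or integrable $f$,

$$
\iint f(x,p)\,\mathrm dp\,\mathrm dx
=c_\epsilon\iint f\big(z_\epsilon(x,y)\big)\,\mathrm dy\,\mathrm dx,
\qquad c_\epsilon:=\epsilon^{-d}\det M .
\tag{4}
$$

## 3 AUTOMALA

We recall the kernel of Biron-Lattes et al. (2024). A state $s=(x,p,a,b)$ consists of a position, a momentum and two thresholds. It lies in $\mathcal S=\mathbb R^{2d}\times\Delta$, where $\Delta=\{(a,b):0<a<b<1\}$. The target on $\mathcal S$ has density

$$
\bar\pi(s)=2\,\pi(x)\,\mathcal N(p\mid 0,M).
$$

Fix $\epsilon_{\rm init}>0$. For $j\in\mathbb Z$, put

$$
\epsilon_j=2^j\epsilon_{\rm init},\qquad
T_js=\big(L_{\epsilon_j}(x,p),a,b\big),\qquad
r_j(s)=\frac{\bar\pi(T_js)}{\bar\pi(s)},
$$

where a ratio with zero denominator is read as zero. A transition from $s$ has three stages.

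1. **Step size selection.** Search by halving or doubling for the exponent
$$
J(s)=\begin{cases}
0, & a<r_0(s)<b,\\
\max\{j<0: r_j(s)>a\}, & r_0(s)\le a,\\
\min\{j>0: r_j(s)<b\}-1, & r_0(s)\ge b.
\end{cases}
$$
Write $J(s)=\infty$ if the relevant set is empty, so that the search never stops. For $j\in\mathbb Z$, the set $\{J=j\}$ is defined by finitely many inequalities between measurable functions, so $J$ is measurable.

2. **Reversibility check.** The check passes on
$$
A=\{s: J(s)=J(T_js)=j\ \text{ for some } j\in\mathbb Z\}.
$$
The proposal is $Q(s)=T_{J(s)}s$ for $s\in A$, and $Q(s)=s$ otherwise.

3. **Metropolis–Hastings.** Accept $Q(s)$ with probability $\alpha(s)=\min\{1,\bar\pi(Q(s))/\bar\pi(s)\}$.

The resulting kernel is

$$
K_{\rm AM}(s,\cdot)=(1-\alpha(s))\,\delta_s+\alpha(s)\,\delta_{Q(s)}.
$$

### 3.1 Theoretical results

The definition above keeps the chain in place if either search fails to stop. The first result shows that this convention affects only a null set. Biron-Lattes et al. assume that $\pi$ is $C^2$ and vanishes at infinity. The following weaker condition suffices.

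**Assumption 3.1 (Smoothness).** The density $\pi$ is $C^1$, and $g=\nabla\log\pi$ on $\{\pi>0\}$.

**Theorem 3.2 (Termination of both searches).** *Under Assumption 3.1, for $\bar\pi$-almost every $s$, both $J(s)$ and $J(T_{J(s)}s)$ are finite.*

The main result uses neither this assumption nor Theorem 3.2.

**Theorem 3.3 (Invariance).** *For every probability density $\pi$, every measurable drift $g$, and every measurable $B\subset\mathcal S$,*

$$
\int\bar\pi(\mathrm ds)\,K_{\rm AM}(s,B)=\bar\pi(B).
$$

Theorem 3.4 of Biron-Lattes et al. (2024) is the case in which $\pi$ satisfies their two assumptions and $g=\nabla\log\pi$. Redrawing $(p,a,b)$ from its marginal law also preserves $\bar\pi$, so a full iteration leaves $\pi$ invariant.

## 4 DISCUSSION

### 4.1 Comparison to earlier proofs

Most of the original proof goes into showing that the selector is locally constant outside a null set. Enlarging the state space removes that work. The resulting proof is brief once the general theory is granted, but a self-contained version must still do five things:

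1. construct a joint law for the state and the step size;
2. show that $L_\epsilon$ is an involution;
3. show that $L_\epsilon$ preserves volume, and lift both properties to the enlarged space;
4. prove that Metropolis kernels with such proposals preserve their target;
5. remove the step size and identify the resulting kernel with $K_{\rm AM}$.

In our proof, items 1 and 5 do not arise. Items 2 and 3 give way to (3) and (4), so no integral is ever transformed by a nonlinear map. Item 4 shrinks to the fact that an integrable antisymmetric function of $(x,y)$ has integral zero.

The saving comes from the fact that autoMALA takes a single leapfrog step, whose endpoint is affine in the momentum. The general frameworks also cover trajectories of several steps, where this fails.

### 4.2 What is needed from the selector

The proof of Theorem 3.3 uses only that the selector is measurable and takes countably many values. It therefore also covers, for example, the symmetric stopping rule of Liu et al. (2025) for MALA.

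Countability cannot simply be dropped. Take $d=1$, $M=1$, $g=0$, and $\pi$ uniform on $(1,4)$. Select the step size

$$
\epsilon=\frac xp\ \text{ on } E=(1,2)\times(0,\infty),\qquad
\epsilon=-\frac{x}{2p}\ \text{ on } F=(2,4)\times(-\infty,0),
$$

and stay in place elsewhere. The proposal exchanges $(x,p)\in E$ with $(2x,-p)\in F$. It always passes the reversibility check and is always accepted. But $E$ and $F$ have probabilities $1/6$ and $1/3$, so the target is not invariant.

## 5 CONCLUSION

autoMALA preserves its target for the same reason that MALA does: at each step size, accepted moves from $x$ to $y$ balance those from $y$ to $x$. The reversibility check deletes such moves in matching pairs, and the dyadic grid lets us add up the balances over step sizes. Smoothness of the target enters only in showing that the search stops, and no tail condition is needed.

# Supplementary Materials

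## A PROOFS

The two proofs are independent of each other.

**Proof of Theorem 3.2.** Fix $x$ with $\pi(x)>0$.

**Halving.** This case follows Biron-Lattes et al. (2024). Since $g$ is continuous near $x$, we have $T_js\to(x,-p,a,b)$ as $j\to-\infty$. Thus $r_j(s)\to1>a$, and halving stops.

**Doubling.** Let $y_j(p)$ be the position of $L_{\epsilon_j}(x,p)$. The substitution used in (4) gives

$$
\int\sum_{j\ge0}\pi\big(y_j(p)\big)\,\mathrm dp
=\sum_{j\ge0}c_{\epsilon_j}
=c_{\epsilon_0}\sum_{j\ge0}2^{-jd}<\infty .
$$

So $\pi(y_j(p))\to0$ as $j\to\infty$ for almost every $p$. The Gaussian density is bounded, so $r_j(s)\to0<b$ for these $p$, and doubling stops.

**The reverse search.** We argue as in Tran et al. (2026, Section 2.3). By the two cases above, the set $N=\{\bar\pi>0,\ J=\infty\}$ is Lebesgue null. By (3), (4) and the exchange of $x$ and $y$, each $T_j^{-1}N$ has the same Lebesgue measure as $N$. A selected proposal has positive density, because $r_{J(s)}(s)>a$. Both searches therefore stop whenever $\bar\pi(s)>0$ and $s$ lies outside the null set $N\cup\bigcup_jT_j^{-1}N$. ∎

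**Proof of Theorem 3.3.** For $j\in\mathbb Z$, let $w_j(s)=\bar\pi(s)\,\mathbb 1\{J(s)=j\}$.

**Sort the moves by step size.** For every $s\in\mathcal S$,

$$
\bar\pi(s)\big[K_{\rm AM}(s,B)-\mathbb 1_B(s)\big]
=\sum_{j\in\mathbb Z}\min\{w_j(s),w_j(T_js)\}\,\big[\mathbb 1_B(T_js)-\mathbb 1_B(s)\big].
\tag{5}
$$

Indeed, both sides vanish if $s\notin A$ or $\bar\pi(s)=0$. Otherwise only $j=J(s)$ contributes, and for that $j$ the minimum equals $\bar\pi(s)\alpha(s)$.

The theorem asserts that the left side of (5) integrates to zero. The $j$th term on the right is at most $w_j$ in absolute value, and $\sum_jw_j\le\bar\pi$. By Fubini's theorem, it suffices to show that each term integrates to zero over $(x,p)$ for each fixed $(a,b)$.

**Exchange the endpoints.** Fix $j,a,b$ and write $s_{xy}=(z_{\epsilon_j}(x,y),a,b)$. By (3), $T_js_{xy}=s_{yx}$. By (4), the integral of the $j$th term over $(x,p)$ is

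$$
c_{\epsilon_j}\iint
\min\{w_j(s_{xy}),w_j(s_{yx})\}\,
\big[\mathbb 1_B(s_{yx})-\mathbb 1_B(s_{xy})\big]\,\mathrm dy\,\mathrm dx .
$$

This integral converges absolutely, and its integrand changes sign when $x$ and $y$ are exchanged. It is therefore zero. ∎
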